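# A short consistency proof for directional quantile classifiers, under corrected assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Farcomeni, Geraci and Viroli (2020) states that the error of the directional quantile classifier vanishes in high dimensions under a location shift. We show that this statement is false as printed, and we give a short proof of a corrected version. The proof reduces the classifier to a comparison of Euclidean distances from the two class means. It covers every quantile level, needs only bounded variances, and dispenses with the original moment condition on the projections. Counterexamples show that none of our amendments can be omitted.

## 1. Introduction

Hall, Titterington and Xue (2009) classified high-dimensional observations by their distance from componentwise medians, and Hennig and Viroli (2016) extended the rule to other quantile levels. Farcomeni, Geraci and Viroli (2020), henceforth FGV, replaced the coordinates by projections. Their Theorem 3 asserts consistency for randomly sampled directions. Its proof, modelled on that of Hall et al. (2009), bounds the mean and the variance of a sum of dependent losses. We know of no other proof. All our references to FGV are to the 2020 arXiv text.

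The theorem cannot be proved at its stated strength, because its assumptions admit populations that no classifier can separate. We therefore prove its conclusion under amended assumptions. The argument rests on two observations. First, in a typical direction the sample quantile is close to the projected class mean plus a constant. Second, once this substitution is made, the loss averaged over the sphere is a nondecreasing function of the distance from the class mean. Given the new observation, the substituted losses are independent, so no covariances between directions arise.

The first observation is a form of the concentration of random projections found by Sudakov (1978) and Diaconis and Freedman (1984); see Dümbgen and Zerial (2011) for empirical distributions. We prove the version we need by the Lipschitz smoothing method of Sudakov (1978) and Bobkov (2003), as presented by Dasgupta, Hsu and Verma (2006, Claim 4). At the median, the second observation is the classical representation of the Euclidean norm as an average of absolute projections, used for instance by Baringhaus and Franz (2004). The use of the triangle inequality to substitute for sample quantiles is already in FGV.

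Section 2 fixes the setting and recalls the original statement. Section 3 contains the corrected theorem, Section 4 the counterexamples, and Section 5 some closing comments. Proofs are in Appendix A.

## 2. Methods

### 2.1. Notation and definitions

For $k=1,2$, population $k$ has the law of $\mathbf W+\boldsymbol\mu^{(k)}$, where $\mathbf W$ is absolutely continuous on $\mathbb R^p$, $p\ge3$, and $\operatorname{var}(W_j)\le A_2$ for all $j$ and $p$. The training samples have sizes $n_1$ and $n_2$, and $n=\max(n_1,n_2)$. Let $\lambda$ be the largest eigenvalue of the covariance matrix of $\mathbf W$, and put

$$
\mathbf V=\mathbf W-\mathrm E\mathbf W,\qquad \mathbf m^{(k)}=\boldsymbol\mu^{(k)}+\mathrm E\mathbf W,\qquad \boldsymbol\delta=\boldsymbol\mu^{(2)}-\boldsymbol\mu^{(1)},
$$

$$
\sigma=\|\boldsymbol\delta\|/\sqrt p,\qquad N_k=\min(n_k,\,p/\lambda),\qquad N=\min(N_1,N_2).
$$

Throughout, $\mathbf u$ is uniform on the unit sphere and independent of the data. We use two standard facts about it.

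First, for fixed $\mathbf x$, the projection $\mathbf u^\top\mathbf x$ has the law of $\xi\|\mathbf x\|/\sqrt p$, where $\xi$ has density proportional to $(1-z^2/p)^{(p-3)/2}$ on $|z|<\sqrt p$. This density tends to the standard normal density as $p\to\infty$, and $\mathrm E\xi^2=1$. The even moments of $\xi$ are at most the normal ones, so

$$
P(|\xi|>t)\le 2e^{-t^2/2}.\tag{1}
$$

Second, the Poincaré inequality on the sphere (e.g., Bobkov, Chistyakov and Götze, 2015, equation (1.1)) gives, for every $L$-Lipschitz function $\varphi$,

$$
\operatorname{var}\varphi(\mathbf u)\le L^2/(p-1).\tag{2}
$$

### 2.2. Directional quantile classifier

Fix $\theta\in(0,1)$ and let $\rho(z)=z_+-(1-\theta)z$ be the quantile loss, which is 1-Lipschitz. Let $\hat Q^{(k)}(\mathbf u)$ be a sample $\theta$-quantile of the $k$th training sample projected on $\mathbf u$. Thus a fraction at least $\theta$ of the projections are $\le\hat Q^{(k)}(\mathbf u)$, and a fraction at least $1-\theta$ are $\ge\hat Q^{(k)}(\mathbf u)$.

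Given independent copies $\mathbf u_1,\dots,\mathbf u_S$ of $\mathbf u$, define

$$
d(\mathbf y)=\sum_{s=1}^S\Big[\rho\{\mathbf u_s^\top\mathbf y-\hat Q^{(2)}(\mathbf u_s)\}-\rho\{\mathbf u_s^\top\mathbf y-\hat Q^{(1)}(\mathbf u_s)\}\Big].
$$

The classifier sets $\mathcal C(\mathbf y)=1$ if $d(\mathbf y)>0$, and $\mathcal C(\mathbf y)=2$ otherwise. Under $P^{(k)}$, the new observation $\mathbf Y$ comes from population $k$, independently of the training data and the directions. The error probabilities are $e_k=P^{(k)}\{\mathcal C(\mathbf Y)\ne k\}$. Limits are taken as $p\to\infty$, with $n_1,n_2\to\infty$.

### 2.3. The original statement

The assumptions of FGV's Theorem 3 are as follows.

- **(i)** $S\ge A_1n$ for a constant $A_1>0$.
- **(ii)** The location model of Section 2.1 holds, normalised so that each $W_j$ has $\theta$-quantile zero.
- **(iii)** For every $c>0$,
$$\inf_s\,\inf_{|t|>c}\big\{\theta\,\mathrm E|\mathbf u_s^\top\mathbf W+t|-(1-\theta)\,\mathrm E|\mathbf u_s^\top\mathbf W|\big\}>0,$$
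where the expectations are over $\mathbf W$.
- **(iv)** For some $\epsilon>0$,
$$n^{1/2}S^{-1}\,\sharp\big\{s:|\theta\mathbf u_s^\top\boldsymbol\mu^{(2)}-(1-\theta)\mathbf u_s^\top\boldsymbol\mu^{(1)}|>\epsilon\big\}\to\infty.$$

As in FGV's proof, we take the directions to be uniform and the shift to apply to the whole vector. The claimed conclusion is $e_1,e_2\to0$. (The printed statement has the *sum* of the two success probabilities tending to one, but the last line of its proof shows that each is meant.)

## 3. Theoretical results

### 3.1. Quantiles in a random direction

Let $q$ be the $\theta$-quantile of $\mathbf u^\top\mathbf V$, with both vectors random. This variable is symmetric, so $q=0$ when $\theta=1/2$.

**Lemma 1.** *There is a constant $C$, depending only on $\theta$ and $A_2$, such that $|q|\le C$ and, whenever $N_k\ge1$,*

$$
\mathrm E\big|\hat Q^{(k)}(\mathbf u)-\mathbf u^\top\mathbf m^{(k)}-q\big|\le CN_k^{-1/4}.
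$$

### 3.2. The loss averaged over directions

Put $g(r)=\mathrm E\rho(r\xi-q)$. For fixed $\mathbf x$, the mean of $\rho(\mathbf u^\top\mathbf x-q)$ is $g(\|\mathbf x\|/\sqrt p)$. Put also $\kappa(t)=\mathrm E\{\xi I(\xi>t)\}$, which is nonnegative and nonincreasing for $t\ge0$.

**Lemma 2.** *If $0\le r_1<r_2$, then $g(r_2)-g(r_1)\ge\frac12(r_2-r_1)\,\kappa(2|q|/r_2)$.*

### 3.3. Asymptotic misclassification rate

**Theorem 1.** *Let $\theta\in(0,1)$. Assume (i), (ii) and the following.*

- **(iv′)** *For some $\epsilon>0$, $\;n^{1/2}S^{-1}\sharp\{s:|\mathbf u_s^\top\boldsymbol\delta|>\epsilon\}\to\infty$ in probability.*
- **(v)** *$\min(n_1,n_2,p/\lambda)/(\log n)^4\to\infty$.*
- **(vi)** *Either $\theta=1/2$, or $p/(\|\mathbf V\|^2+\|\boldsymbol\delta\|^2)$ is bounded in probability.*

*Then $e_1\to0$ and $e_2\to0$. The conclusion also holds if (iv′) and (v) are replaced by the weaker condition*

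$$
N\min(\sigma,1)^8\to\infty.\tag{3}
$$

Assumption (iv′) is (iv) with the origin placed at $\boldsymbol\mu^{(1)}$, and at the median the two coincide for any origin. In particular, the proportion of informative directions may still tend to zero at the rate FGV allow.

Assumption (v) excludes extreme imbalance and very strong dependence. For example, if $n_1$ and $n_2$ are of order $p$, it only asks that $\lambda=o\{p/(\log p)^4\}$, whereas (ii) already gives $\lambda\le A_2p$. Assumption (vi) holds whenever $\sigma$, or $\|\mathbf V\|/\sqrt p$, is bounded away from zero in probability.

Assumption (iii) is not needed. This matters because (iii) never holds for $\theta<1/2$: as $t\to0$, the expression in braces tends to $(2\theta-1)\mathrm E|\mathbf u_s^\top\mathbf W|<0$.

## 4. Counterexamples

Let $\mathbf 1=(1,\dots,1)^\top$, let $\mathbf a$ have entries $a_j=\{900\log(j+1)\}^{-1/2}$, and let $\boldsymbol\eta$ be standard normal in $\mathbb R^p$. Let $\boldsymbol\zeta$ have independent entries with density $3/4$ on $(-1,0)$ and $1/12$ on $(0,3)$. Each $\zeta_j$ has mean zero, variance one and upper quartile zero.

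Unless stated otherwise, $S=n_1=n_2=p$, $\boldsymbol\mu^{(1)}=\mathbf 0$ and $\boldsymbol\mu^{(2)}=\mathbf a$.

**Theorem 2.** *Each of the following scenarios satisfies (i)–(iv) almost surely, and in each the conclusion $e_1,e_2\to0$ fails.*

- **(a)** *Let $\theta=1/2$ and $\mathbf W=\boldsymbol\eta+B\mathbf a$, with $B$ uniform on $\{-1,0,1\}$ and independent of $\boldsymbol\eta$. Then $e_1+e_2\ge2/3$ for every classifier.*
- **(b)** *Let $\theta=3/4$, $\mathbf W=\boldsymbol\zeta$ and $\boldsymbol\mu^{(1)}=\boldsymbol\mu^{(2)}=\mathbf 1$. Then $e_1+e_2=1$ for every classifier.*
- **(c)** *Let $\theta=1/2$ and $\mathbf W=\boldsymbol\eta$, and let $n_1$ diverge sufficiently slowly through odd values. Then $e_1\to1$.*
- **(d)** *Let $\theta=3/4$. Let $\mathbf W$ have the law of $\boldsymbol\zeta$ with probability $3/4$, and that of $(\zeta_j/j)_{j\le p}$ with probability $1/4$. Then $\liminf(e_1+e_2)\ge1/4$.*

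Each scenario violates just one requirement of Theorem 1:

| Scenario | Requirement that fails |
|---|---|
| (a) | the bound on $p/\lambda$ in (v) |
| (b) | (iv′) |
| (c) | the bound on $\min(n_1,n_2)$ in (v) |
| (d) | (vi) |

Scenario (a) remains a counterexample with $\mathbf 1$ in place of $\mathbf a$, in which case a fixed proportion of the directions is informative.

One invalid step in FGV's proof is their display (A.2), which bounds the variance of the discrepancy, computed at population quantiles, by $A_2S$. This bound can fail even when the classifier is consistent. Take $\theta=1/2$, $\boldsymbol\delta=\mathbf 1$ and spherical Student noise $\mathbf W=R\boldsymbol\eta$, where $3/R^2\sim\chi_3^2$ independently of $\boldsymbol\eta$. Theorem 1 applies. However, Step 2 of its proof shows that under $P^{(1)}$, with sample or population quantiles, $d(\mathbf Y)/S$ tends to the nondegenerate variable $(2\pi)^{-1/2}\{(R^2+1)^{1/2}-R\}$. The variance is therefore of order $S^2$.

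## 5. Conclusions

Under the assumptions of Theorem 1, the classifier is consistent because it asymptotically selects the nearer class mean. The proof needs one concentration estimate and one monotonicity estimate, and no condition on individual projections.

The result is a correction of FGV's theorem, whose printed form is refuted by Theorem 2. We do not claim that the exponent 4 in (v) is optimal. Scenario (a), where $p/\lambda$ is of order $\log n$, shows that it cannot be lowered below 1. Like the original theorem, ours concerns unit weights and randomly sampled directions.

## Appendix A - Proofs of Theorems

Constants $c,C>0$ depend only on $\theta$ and $A_2$, and $C$ may change from line to line.

### A.1. Proof of Lemma 1

Let $H$ be the distribution function of $\mathbf u^\top\mathbf V$. This variable is a scale mixture of $\xi$, so it has an even density $h$ that is nonincreasing on $(0,\infty)$. Its variance is $\mathrm E\|\mathbf V\|^2/p\le A_2$.

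Put $b=\min(\theta,1-\theta)/3$ and $M=(A_2/b)^{1/2}$. Chebyshev's inequality gives $H(-M)=1-H(M)\le b$, so $|q|\le M$. If $|H(x)-\theta|\le b$, then $1-H(|x|)\ge2b$, and hence $b\le H(M)-H(|x|)\le Mh(x)$. Thus $H$ has slope at least $b/M$ as long as it is within $b$ of $\theta$. It follows that

$$
H(q+t)\ge\theta+c\min(t,1),\qquad t>0.\tag{A.1}
$$

Now $\hat q=\hat Q^{(k)}(\mathbf u)-\mathbf u^\top\mathbf m^{(k)}$ is a sample quantile of $\mathbf u^\top\mathbf V_1,\dots,\mathbf u^\top\mathbf V_{n_k}$, where the $\mathbf V_i$ are independent copies of $\mathbf V$. Fix $t>0$ and set

$$
f(z)=\min\{1,(z-q-t)_+/t\},\qquad \bar f=\frac1{n_k}\sum_{i=1}^{n_k}f(\mathbf u^\top\mathbf V_i).
$$

If $\hat q>q+2t$, then $\bar f\ge1-\theta$. On the other hand, (A.1) gives $\mathrm E\bar f\le1-H(q+t)\le1-\theta-c\min(t,1)$.

The function $f$ is $1/t$-Lipschitz, and $\mathrm E|\mathbf x^\top\mathbf V|\le\sqrt\lambda\,\|\mathbf x\|$ for every $\mathbf x$. Hence $\mathrm E(\bar f\mid\mathbf u)$ is $\sqrt\lambda/t$-Lipschitz in $\mathbf u$. By (2),

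$$
\operatorname{var}\bar f=\mathrm E\operatorname{var}(\bar f\mid\mathbf u)+\operatorname{var}\mathrm E(\bar f\mid\mathbf u)\le\frac{A_2}{n_kt^2}+\frac{\lambda}{(p-1)t^2}\le\frac{C}{N_kt^2}.
$$

Chebyshev's inequality now yields $P(\hat q>q+2t)\le CN_k^{-1}(t^{-4}+t^{-2})$. Replacing $(\mathbf V,\theta)$ by $(-\mathbf V,1-\theta)$ gives the same bound for $P(\hat q<q-2t)$. Therefore

$$
\mathrm E|\hat q-q|\le2N_k^{-1/4}+\frac C{N_k}\int_{N_k^{-1/4}}^\infty(t^{-4}+t^{-2})\,\mathrm dt\le CN_k^{-1/4}.\qquad\square
$$

### A.2. Proof of Lemma 2

We have $g(r)=(1-\theta)q+\mathrm E(r\xi-q)_+$. For $r>0$, the symmetry of $\xi$ gives $g'(r)=\mathrm E\{\xi I(\xi>q/r)\}=\kappa(|q|/r)\ge0$. On the upper half of $[r_1,r_2]$ we have $r\ge r_2/2$, so $g'(r)\ge\kappa(2|q|/r_2)$ there. Integration gives the claim. $\square$

### A.3. Proof of Theorem 1

*Step 1: (iv′) and (v) imply (3).* By (1), the variable in (iv′) has mean at most $2n^{1/2}\exp\{-\epsilon^2/(2\sigma^2)\}$. This mean must diverge, so $\sigma^2\ge\epsilon^2/\log n$ for large $p$. Together with (v), this gives (3).

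By the symmetry between the two labels, it remains to show that $P^{(1)}\{d(\mathbf Y)>0\}\to1$ under (i), (ii), (vi) and (3). Write $\mathbf Y=\mathbf m^{(1)}+\mathbf V$ and $r_k=\|\mathbf Y-\mathbf m^{(k)}\|/\sqrt p$.

*Step 2: reduction to distances.* In $d(\mathbf Y)/S$, replace each $\hat Q^{(k)}(\mathbf u_s)$ by $\mathbf u_s^\top\mathbf m^{(k)}+q$. Since $\rho$ is 1-Lipschitz, Lemma 1 shows that the change is $O_P(N^{-1/4})$.

Given $\mathbf Y$, the new summands are independent with mean $g(r_2)-g(r_1)$. They are bounded in absolute value by $|\mathbf u_s^\top\boldsymbol\delta|$, so their average has conditional variance at most $\sigma^2/S\le\sigma^2/(A_1N)$. Hence

$$
d(\mathbf Y)/S=g(r_2)-g(r_1)+O_P\{(1+\sigma)N^{-1/4}\}.\tag{A.2}
$$

*Step 3: comparison of the distances.* We have $r_2^2-r_1^2=\sigma^2-2\boldsymbol\delta^\top\mathbf V/p$ and $\operatorname{var}(\boldsymbol\delta^\top\mathbf V/p)\le\lambda\sigma^2/p\le\sigma^2/N$. So the event $r_2^2\ge r_1^2+\sigma^2/2$ has probability at least $1-16/(N\sigma^2)$, which tends to one by (3).

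Also $r_1+r_2\le2r_1+\sigma\le2(1+r_1)(1+\sigma)$. On the event above, Lemma 2 therefore gives

$$
g(r_2)-g(r_1)\ge\frac{\sigma^2}{1+\sigma}\cdot\frac{\kappa(T)}{8(1+r_1)},\qquad T=\frac{2|q|}{(r_1^2+\sigma^2/2)^{1/2}}.\tag{A.3}
$$

Here $r_1=O_P(1)$, because $\mathrm Er_1^2\le A_2$. Moreover $T=O_P(1)$ by (vi), because $q$ is bounded and vanishes when $\theta=1/2$. For each fixed $t>0$ we have $\kappa(t)\ge tP(\xi>t)$, which has a positive limit. The second factor in (A.3) is thus bounded away from zero in probability.

Finally, the ratio of $\sigma^2/(1+\sigma)$ to the error rate in (A.2) is $N^{1/4}\{\sigma/(1+\sigma)\}^2$, which diverges by (3). Hence $P^{(1)}\{d(\mathbf Y)>0\}\to1$. $\square$

### A.4. Proof of Theorem 2

*The assumptions.* Conditions (i) and (ii) are immediate. We check (iii) uniformly over $p$ and all unit vectors $\mathbf v$, writing $Z=\mathbf v^\top\mathbf W$.

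In (a) and (c), $Z$ is symmetric, so

$$
\mathrm E|Z+t|-\mathrm E|Z|=\mathrm E(|t|-|Z|)_+.\tag{A.4}
$$

The law of $Z$ has a standard normal component of weight at least $1/3$. The right side is therefore at least $\frac13\mathrm E(|t|-|\eta_1|)_+$, which gives (iii).

In (b) and (d), $\mathrm EZ=0$, so $|t|\le\mathrm E|Z+t|$ and $\mathrm E|Z|\le2\mathrm E|Z+t|$. Hence $\frac34\mathrm E|Z+t|-\frac14\mathrm E|Z|\ge|t|/4$, which again gives (iii).

In (b), the quantity thresholded in (iv) has the law of $|\xi|/2$. It exceeds $\epsilon=1$ for a proportion of directions that has a positive limit almost surely.

For the other scenarios, note that $\|\mathbf a\|^2/p\sim1/(900\log p)$. By (1), $P(|\mathbf u^\top\mathbf a|>0.1)\le p^{-9/2+o(1)}$. By the formula for the density of $\xi$, $P(|\mathbf u^\top\mathbf a|>1/60)=p^{-1/8+o(1)}$. A union bound, Hoeffding's inequality and the Borel–Cantelli lemma show that, almost surely for large $p$,

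$$
\max_s|\mathbf u_s^\top\mathbf a|\le0.1,\qquad\sharp\{s:|\mathbf u_s^\top\mathbf a|>1/60\}\ge p^{3/4}.\tag{A.5}
$$

The second bound gives (iv).

FGV also describe (iii) as a uniform bound on the moments of the projections. That reading is satisfied too. The second moments are uniformly bounded by (A.5) in scenario (a), and because $\mathrm E\mathbf W=\mathbf 0$ and $\lambda=1$ in the others.

*Scenario (a).* Both population laws dominate the measure $\frac13\mathcal N(\mathbf 0,\mathbf I)+\frac13\mathcal N(\mathbf a,\mathbf I)$, which has mass $2/3$. Whatever the decision region, all of this mass contributes to $e_1+e_2$.

*Scenario (b).* The two populations are identical.

*Scenario (c).* First hold $n_1=m$ fixed and odd, with training points $\mathbf X_1,\dots,\mathbf X_m$, and work under $P^{(1)}$. Lemma 1 gives $\mathrm E|\hat Q^{(2)}(\mathbf u)|\le\sigma+Cp^{-1/4}\to0$. So $2d(\mathbf Y)/S$ differs by $o_P(1)$ from the average over $s$ of

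$$
|\mathbf u_s^\top\mathbf Y|-|\mathbf u_s^\top\mathbf Y-\operatorname{med}_i\mathbf u_s^\top\mathbf X_i|.
$$

Given the data, these terms are independent and identically distributed, with second moment at most $\sum_i\|\mathbf X_i\|^2/p=O_P(1)$. The Gram matrix of $\mathbf Y,\mathbf X_1,\dots,\mathbf X_m$, divided by $p$, tends to the identity in probability. By the Cramér–Wold device, the conditional law of their projections tends to that of independent standard normals $Z_0,\dots,Z_m$. Consequently

$$
2d(\mathbf Y)/S\to\mathrm E|Z_0|-\mathrm E|Z_0-\operatorname{med}(Z_1,\dots,Z_m)|
$$

in probability, and the limit is negative by (A.4). Thus $e_1\to1$ for each fixed odd $m$. A diagonal choice gives the same limit with $n_1\to\infty$.

*Scenario (d).* By (1), $\max_{s,j}|u_{sj}|\to0$ in probability. Lindeberg's theorem then shows that the conditional laws of $\mathbf u_s^\top\boldsymbol\zeta$ approach the standard normal, uniformly in $s$. Since $P(\eta_1\le0.3)<0.62$, with probability tending to one we have

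$$
\max_sP(\mathbf u_s^\top\mathbf W\le0.3\mid\mathbf u_s)\le\tfrac14+\tfrac34(0.62)<0.72.
$$

By Hoeffding's inequality and a union bound, all $2p$ sample upper quartiles of the projected noise exceed $0.3$, with probability tending to one. By (A.5), every $\hat Q^{(k)}(\mathbf u_s)$ then exceeds $0.2$.

Couple the new observations from the two populations as $\mathbf W$ and $\mathbf W+\mathbf a$. With probability $1/4$, $\mathbf W$ comes from the second mixture component. In that case $\|\mathbf W\|<4$, so $\max_s|\mathbf u_s^\top\mathbf W|\to0$ in probability by (1).

Hence, with probability at least $1/4-o(1)$, all projections of both observations lie below the corresponding sample quantiles. The loss is linear there, so

$$
d(\mathbf W)=d(\mathbf W+\mathbf a)=\tfrac14\sum_{s=1}^S\{\hat Q^{(2)}(\mathbf u_s)-\hat Q^{(1)}(\mathbf u_s)\}.
$$

The two observations receive the same label, and one of them is misclassified. $\square$

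## References

Baringhaus, L. and Franz, C. (2004). On a new multivariate two-sample test. *J. Multivariate Anal.* **88**, 190–206.

Bobkov, S. G. (2003). On concentration of distributions of random weighted sums. *Ann. Probab.* **31**, 195–215.

Bobkov, S. G., Chistyakov, G. P. and Götze, F. (2015). Second order concentration on the sphere. arXiv:1502.04178.

Dasgupta, S., Hsu, D. and Verma, N. (2006). A concentration theorem for projections. *Proc. 22nd Conference on Uncertainty in Artificial Intelligence*. arXiv:1206.6813.

Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

Dümbgen, L. and Zerial, P. (2011). On low-dimensional projections of high-dimensional distributions. arXiv:1107.0417.

Farcomeni, A., Geraci, M. and Viroli, C. (2020). Directional quantile classifiers. arXiv:2009.05007. A later version, not examined here, appeared in *J. Comput. Graph. Statist.* **31** (2022), 907–916.

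Hall, P., Titterington, D. M. and Xue, J.-H. (2009). Median-based classifiers for high-dimensional data. *J. Amer. Statist. Assoc.* **104**, 1597–1608.

Hennig, C. and Viroli, C. (2016). Quantile-based classifiers. *Biometrika* **103**, 435–446.

Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. *Soviet Math. Dokl.* **19**, 1578–1582.
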